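# Sample complexity of CVaR-based Wardrop equilibrium under incomplete observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data is needed to predict the routes of risk-averse agents when the data has gaps. Path costs are sums of nonnegative, flow-Lipschitz edge costs and are at most one. The edge uncertainties have an arbitrary unknown joint distribution, and each sample reveals each edge independently with known probability $\rho$. Agents minimize the conditional value-at-risk (CVaR) at level $\alpha\le 1/2$. For paths of at most $\ell$ edges and small $\epsilon$, we show that the worst-case number of samples needed to find an $\epsilon$-approximate Wardrop equilibrium is
$$\exp\Big(\Theta\Big(\min\Big\{\ell,\frac{\log(1/\alpha)}{\epsilon}\Big\}\log\frac1\rho+\log\frac1{\alpha\epsilon}\Big)\Big),$$
up to a factor polynomial in the size of the game. A corrected sample average approximation attains this bound. We then show that, for fixed $\rho<1$ and unrestricted path length, the mean is the only law-invariant coherent risk measure with polynomial sample complexity. Every other one needs $\exp(c/\sqrt\epsilon)$ samples in the worst case, and some measure attains this order. Those with polynomial complexity under complete data, the mean excepted, need $\exp(\Theta(1/\epsilon))$.

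## I. Introduction

A risk-averse driver cares about the tail of the travel time of a whole route. That tail depends on how delays on different roads occur together. Traffic data, however, is mostly collected road by road, and on any given day some roads go unobserved. A long route may therefore never be seen in full. This hardly matters for risk-neutral agents, because means add up along a route. We ask what it costs when agents are risk-averse, and whether a better estimator, a better measurement plan or another risk measure can avoid that cost.

*Literature review.* Cherukuri [1] introduced the sample average approximation of the CVaR-based Wardrop equilibrium (CWE) and proved its consistency and exponential convergence. The analysis is extended to general variational inequalities in [2], and stochastic approximation schemes appear in [3]. In these works each sample reveals the costs of all paths.

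Low-order marginals do not determine the CVaR of a sum. Worst-case bounds given bivariate marginals are studied in [4]. The recent work [5] compares pairwise and complete observations for estimating CVaR in fixed dimension. In our model the distribution is identifiable, and the difficulty comes from the length of the paths.

Our observation model is that of lossy population recovery [6], [7]. There the target is the probability of a binary string, and the sample complexity is polynomial for every fixed $\rho$ [7]. Logarithmic rates are known for binomial mixtures [8], deconvolution [9] and nonsmooth functionals [10]. To our knowledge, the sample complexity of coherent risk under random erasures has not been determined, even for one long path.

We use several established ideas. The estimator combines inverse probability weighting [11], inversion of the erasure channel [6], and band-limited smoothing [9]. The lower bounds use moment matching, as in [8], [10]. Weights on square and on evenly spaced nodes come from the dual polynomials of [12], [13], and their reading as indistinguishable distributions comes from [14].

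*Setup and contributions.* We consider the game of [1] with bounded additive path costs, arbitrary dependence between edges, and entries missing independently at random. Our contributions are threefold.

1. We construct a corrected sample average approximation (Theorem IV.6). Discarding incomplete observations of a path costs a factor $\rho^{-\ell}$. The correction caps the exponent at $O(\log(1/\alpha)/\epsilon)$, however long the paths are.
2. For $\alpha\le1/2$ and $\epsilon$ below a universal constant, we show that the resulting exponent is optimal up to a universal factor, jointly in $\ell,\alpha,\rho,\epsilon$ (Theorem V.4). The lower bound extends to all measurement plans that are fixed in advance and cover at most a fraction $\rho$ of the uncertain edges per sample (Proposition V.5).
3. For fixed $\rho<1$ and long paths, we show that every law-invariant coherent risk measure other than the mean has superpolynomial sample complexity. We find the smallest possible order of the exponent, and its exact order under a tail condition (Theorem VI.2).

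All results concern the number of samples. We do not address the time needed to solve the resulting variational inequality.

## II. Notation and preliminaries

We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$. Logarithms are natural, $\mathrm e$ is Euler's number, and $\mathrm{TV}$ is total variation distance. The letters $C,c$ without subscripts denote positive constants that may change from line to line. They are universal except in Section VI.

*1) Variational inequality.* The set $\mathrm{SOL}(F,\mathcal H)$ consists of the $h\in\mathcal H$ with $(h'-h)^\top F(h)\ge0$ for all $h'\in\mathcal H$. It is nonempty when $F$ is continuous and $\mathcal H$ is nonempty, compact and convex.

*2) Risk measures.* For a bounded random variable $X$ and $\beta\in(0,1]$,
$$\mathrm{CVaR}_\beta[X]=\min_{t\in\mathbb R}\big\{t+\beta^{-1}\mathbb E[X-t]_+\big\}.\tag{1}$$
A point $t$ is a minimizer exactly when $\Pr(X>t)\le\beta\le\Pr(X\ge t)$.

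A risk measure is *coherent* if it is monotone, translation equivariant, positively homogeneous and subadditive. On the bounded variables of a standard atomless probability space, every law-invariant coherent risk measure has the form
$$\mathcal R[X]=\sup_{m\in\mathcal M}\int\mathrm{CVaR}_\beta[X]\,dm(\beta)\tag{2}$$
for a set $\mathcal M$ of probability measures on $(0,1]$ [15], [16].

*3) Divided differences.* Let $T\subset\mathbb R$ be finite with $0\in T$. The *weights* of $T$ are the numbers $\tau_x\propto\prod_{y\in T\setminus\{x\}}(x-y)^{-1}$, $x\in T$, scaled so that $\tau_0=1$. Their signs alternate along $T$. By Lagrange interpolation, $\sum_x\tau_xq(x)=0$ for every polynomial $q$ of degree at most $|T|-2$. For $x\ne0$,
$$|\tau_x|=\prod_{y\in T\setminus\{0,x\}}\frac{|y|}{|x-y|}.\tag{3}$$
We use two estimates for such products. For integers $0<|j|\le k$,
$$b_{k,j}:=\prod_{0<|i|\le k,\ i\ne j}\frac{|i|}{|j-i|}=\frac{(k!)^2}{(k+j)!\,(k-j)!}=\prod_{i=1}^{|j|}\Big(1-\frac{|j|}{k+i}\Big)\le \mathrm e^{-j^2/(2k)}.\tag{4}$$
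For noninteger $z\in(0,k)$,
$$\prod_{i=1}^k\Big|1-\frac{z^2}{i^2}\Big|^{-1}\le\frac{\pi z}{|\sin\pi z|}.\tag{5}$$
This follows from Euler's sine product, whose factors with $i>k$ lie in $(0,1)$.

## III. Routing game with incompletely observed costs

Consider a directed graph with edge set $\mathcal E$, where parallel edges are allowed. Each origin-destination (OD) pair $w$ has a set of paths $\mathcal P_w$ and a demand $d_w\ge0$, with $\sum_wd_w=1$. Let $\mathcal P=\bigcup_w\mathcal P_w$. The feasible flows form the set
$$\mathcal H=\Big\{h\in\mathbb R_{\ge0}^{\mathcal P}\ \Big|\ \sum_{p\in\mathcal P_w}h_p=d_w\text{ for all }w\Big\},$$
and the flow on edge $e$ is $x_e(h)=\sum_{p\ni e}h_p\in[0,1]$.

The uncertainty $u=(u_e)_{e\in\mathcal E}$ has an unknown distribution $\mathbb P$ on a known compact set $\mathcal U$. Nothing is assumed about the dependence between its components. Each edge has a known continuous cost $c_e(x_e,u_e)$, and
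$$C_p(h,u)=\sum_{e\in p}c_e(x_e(h),u_e).$$
The following assumption holds throughout.

**Assumption III.1** *(Costs and paths):* Each $c_e$ is nonnegative and $L$-Lipschitz in the flow. Every path has at most $\ell$ edges, and $C_p\le1$ on $\mathcal H\times\mathcal U$. •

**Definition III.2** *(Approximate CWE):* Let $F_p(h)=\mathrm{CVaR}_\alpha[C_p(h,u)]$. A flow $h\in\mathcal H$ is an *$\epsilon$-CWE* if $F_p(h)\le F_q(h)+\epsilon$ whenever $p,q\in\mathcal P_w$ and $h_p>0$. The case $\epsilon=0$ is the CWE of [1]. •

The data consists of $N$ independent *records* $(O^i,(u_e^i)_{e\in O^i})$. Here $u^i\sim\mathbb P$. The set $O^i$ is independent of $u^i$ and contains each edge independently with known probability $\rho\in(0,1]$. The case $\rho=1$ is the sampling model of [1].

**Definition III.3** *(Accurate estimator):* An *estimator* is a possibly randomized map from $N$ records to $\mathcal H$. It may depend on everything except $\mathbb P$. It is *$(\epsilon,\zeta)$-accurate* if, for every $\mathbb P$ on $\mathcal U$, it returns an $\epsilon$-CWE with probability at least $1-\zeta$. •

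We take $\alpha\in(0,1/2]$, $\epsilon\in(0,1]$ and $\zeta\in(0,1)$, and define
$$\kappa=\min\Big\{\ell,\frac{\log(1/\alpha)}\epsilon\Big\},\qquad \Lambda=\kappa\log\frac1\rho+\log\frac1{\alpha\epsilon},\qquad Q=\log\frac{|\mathcal P|}\zeta+\ell\log(2+\ell L).$$
Since $|\mathcal P|\le(|\mathcal E|+1)^\ell$, the factor $Q$ is polynomial in the size of the game.

## IV. Sample average approximation from incomplete records

We first estimate a smooth function of a path cost from an incomplete record. We then apply this to a smoothed version of the function $[\,\cdot\,]_+$ in (1).

### A. Correcting for the missing edges

Fix a path $p$. Its vector of edge costs lies in $\Sigma_p=\{y\in\mathbb R^p_{\ge0}\mid\sum_ey_e\le1\}$. For $S\subseteq p$, write $y(S)=\sum_{e\in S}y_e$. Given a smooth function $f$ on $[0,1]$, define
$$\Delta_Sf=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(y(S')),\qquad \mathcal T_O^kf=\sum_{S\subseteq O\cap p,\ |S|\le k}\rho^{-|S|}\Delta_Sf.$$
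The quantity $\mathcal T^k_Of$ involves only recorded edges.

**Lemma IV.1** *(Inclusion-exclusion correction):* Let $M_j=\max_{[0,1]}|f^{(j)}|$. For $y\in\Sigma_p$, $e\in p$ and $j\ge1$,
$$\sum_{|S|=j}|\Delta_Sf|\le\frac{M_j}{j!},\qquad\sum_{|S|=j}|\partial_{y_e}\Delta_Sf|\le\frac{M_j}{(j-1)!}.$$
Moreover, $|\mathbb E_O\mathcal T_O^kf-f(y(p))|\le\sum_{j>k}M_j/j!$.

*Proof.* For $|S|=j$, the number $\Delta_Sf$ is the integral of $f^{(j)}(\sum_{e\in S}v_e)$ over the box $\prod_{e\in S}[0,y_e]$. Also $\sum_{|S|=j}\prod_{e\in S}y_e\le y(p)^j/j!\le1/j!$. This gives the first bound. Differentiating in $y_e$ removes one integration, which gives the second.

Möbius inversion yields $f(y(p))=\sum_{S\subseteq p}\Delta_Sf$. Since $\Pr(S\subseteq O)=\rho^{|S|}$, the expectation of $\mathcal T^k_Of$ is the part of this sum with $|S|\le k$. ∎

The next lemma is a covering argument as in [1], applied to one path at a time.

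**Lemma IV.2** *(Uniform deviation):* Let $A,A'\ge1$ and $\eta\in(0,1]$. For each $p$, let $\xi_p(O,y,\vartheta)$ be defined for $y\in\Sigma_p$ and $\vartheta$ in a box contained in $[0,2]^2$. Assume that $|\xi_p|\le A$ and that $\xi_p$ is $A'$-Lipschitz in $(y,\vartheta)$ for the 1-norm. Put $y^i(h)=(c_e(x_e(h),u^i_e))_{e\in p}$. Then $N^{-1}\sum_i\xi_p(O^i,y^i(h),\vartheta)$ is within $\eta$ of its expectation for all $p,h,\vartheta$, except with probability at most
$$2|\mathcal P|\Big(\frac{9A'(2+\ell L)}\eta\Big)^{\ell+2}\exp\Big(-\frac{N\eta^2}{8A^2}\Big).$$
This is at most $\zeta$ when $N\ge C(A/\eta)^2\log(2A'/\eta)\,Q$.

*Proof.* For fixed $p$, the summand depends on $(h,\vartheta)$ through the point $((x_e(h))_{e\in p},\vartheta)\in[0,2]^{|p|+2}$. Divide this cube into cells of side at most $\eta/(4A'(2+\ell L))$. In each cell that contains an attainable point, choose one. Between attainable points of one cell, the summand and its expectation each vary by at most $\eta/4$. Apply Hoeffding's inequality with deviation $\eta/2$ at the chosen points, and take a union bound. ∎

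### B. Exponential convergence of the corrected scheme

Set
$$r=\lceil\log(1/\alpha)\rceil+1,\qquad\Omega=32r/\epsilon,\qquad k=\lceil12\Omega\rceil.$$
Let $Z$ have density proportional to $(\sin z/z)^{2r}$, and define $g(y)=\mathbb E[y+\epsilon Z/16]_+$.

In (1), a vertical error in $[\,\cdot\,]_+$ is amplified by $1/\alpha$, while a horizontal shift is not. The function $g$ puts almost all of its error into a shift. This is why $k$ depends on $\alpha$ only logarithmically.

**Lemma IV.3** *(Smoothing):* For all $y\in\mathbb R$ and $j\ge1$, we have $|g^{(j)}(y)|\le\Omega^{j-1}$ and
$$[y]_+\le g(y)\le[y+3\epsilon/16]_++\alpha\epsilon/16.\tag{6}$$

*Proof.* The variable $Z$ is symmetric and integrable, so Jensen's inequality gives the left side of (6). On $|z|\le r^{-1/2}$ we have $(\sin z/z)^{2r}\ge(1-z^2/6)^{2r}\ge2/3$. The density of $Z$ is therefore at most $\sqrt r\,|z|^{-2r}$, and
$$\mathbb E[Z-3]_+\le\frac{\sqrt r}{2r-2}\,3^{2-2r}\le\alpha.$$
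Subadditivity of $[\,\cdot\,]_+$ now gives the right side of (6).

Clearly $0\le g'\le1$, and $g''$ is the density of $\epsilon Z/16$. The characteristic function of $Z$ is a multiple of the $2r$-fold convolution of the indicator of $[-1,1]$. Hence
$$g''(y)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\chi(\omega)\mathrm e^{\mathrm i\omega y}d\omega\tag{7}$$
with $\chi$ real and even and $|\chi|\le1$. Differentiating (7) gives the remaining bounds. ∎

Let $g_t(y)=g(y-t)$. The next bound uses cancellation between the terms of $\mathcal T^k_Og_t$, which is needed when $\rho$ is close to one.

**Lemma IV.4** *(Bias and size of the correction):* For $t\in[0,2]$ and $y\in\Sigma_p$,
$$|\mathbb E_O\mathcal T_O^kg_t-g_t(y(p))|\le\alpha\epsilon/8,\qquad|\mathcal T_O^kg_t|\le17\rho^{-2k}.$$
Moreover, $\mathcal T^k_Og_t$ is $\rho^{-k}\mathrm e^\Omega$-Lipschitz in $(y,t)$ for the 1-norm.

*Proof.* We have $j!\ge(j/\mathrm e)^j$, $k\ge12\Omega$ and $r/\epsilon\ge1+\log(1/(\alpha\epsilon))$. Thus
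$$\sum_{j>k}\frac{(2\Omega)^j}{j!}\le2^{-k}\le\frac{\alpha\epsilon}8.\tag{8}$$
The bias bound follows from Lemmas IV.1 and IV.3. Applying them to $g_t$ and $\partial_tg_t$ gives the Lipschitz bound. Since $0\le g_t(0)\le1$, they also give $|\mathcal T^k_Og_t|\le\rho^{-k}\mathrm e^\Omega$. This is at most $\rho^{-2k}$ when $\rho\le1/2$.

Now let $\rho>1/2$. By (8), $|\mathcal T^k_Og_t-\mathcal T_O^\infty g_t|\le1$. The untruncated operator factorizes on exponentials:
$$\mathcal T_O^\infty\mathrm e^{\mathrm i\omega(\cdot)}=\prod_{e\in O\cap p}\Big(1+\frac{\mathrm e^{\mathrm i\omega y_e}-1}\rho\Big).$$
Using $1-\cos\theta\le|\theta|$ and $1-\rho\le\log(1/\rho)$, we get
$$\Big|1+\frac{\mathrm e^{\mathrm i\theta}-1}\rho\Big|^2=1+\frac{2(1-\rho)(1-\cos\theta)}{\rho^2}\le\rho^{-8|\theta|}.$$
Since $y(p)\le1$, the product has modulus at most $\rho^{-4|\omega|}$.

Write $g=g^{\rm lo}+g^{\rm hi}$, where
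$$g^{\rm hi}(y)=-\frac1{2\pi}\int_{1\le|\omega|\le\Omega}\frac{\chi(\omega)}{\omega^2}\mathrm e^{\mathrm i\omega y}d\omega.$$
The part $g^{\rm hi}$ contributes at most $\rho^{-4\Omega}$ to $|\mathcal T^\infty_Og_t|$.

By (7), all derivatives of $g^{\rm lo}$ of order at least two are bounded by $1/\pi$. Its first derivative equals $1/2$ at zero, so it is bounded by $2$ on $[-2,1]$. Also $|g^{\rm lo}(-t)|\le2$. By Lemma IV.1, $g^{\rm lo}$ contributes at most $2\sum_{j\ge0}2^j/j!=2\mathrm e^2$. In total, $|\mathcal T^k_Og_t|\le1+2\mathrm e^2+\rho^{-4\Omega}\le17\rho^{-2k}$. ∎

We can now define the scheme. Let
$$\xi_p(O,y,t)=\begin{cases}\mathcal T_O^kg_t,&\text{if }\ell>\log(1/\alpha)/\epsilon,\\ \rho^{-|p|}\mathbf 1\{p\subseteq O\}\,[y(p)-t]_+,&\text{otherwise.}\end{cases}$$
For $\beta\in[\alpha,1]$, the *corrected empirical CVaR* is
$$\widehat F^N_{p,\beta}(h)=\min_{t\in[0,2]}\Big\{t+\frac1{\beta N}\sum_{i=1}^N\xi_p(O^i,y^i(h),t)\Big\}.$$
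It can be evaluated from the records. It is Lipschitz in $h$, uniformly in $\beta$. We put $\widehat F^N=(\widehat F^N_{p,\alpha})_{p\in\mathcal P}$.

**Proposition IV.5** *(Uniform accuracy of the corrected CVaR):* If $N\ge\mathrm e^{C\Lambda}Q$, then with probability at least $1-\zeta$,
$$\big|\widehat F^N_{p,\beta}(h)-\mathrm{CVaR}_\beta[C_p(h,u)]\big|\le\epsilon/2\quad\text{for all }p\in\mathcal P,\ h\in\mathcal H,\ \beta\in[\alpha,1].$$

*Proof.* We apply Lemma IV.2 with $\eta=\alpha\epsilon/8$. In the first case of the definition of $\xi_p$, take $A=17\rho^{-2k}$ and $A'=\rho^{-k}\mathrm e^\Omega$. Here $k\le C\kappa$ and $\Omega\le C/(\alpha\epsilon)$. In the second case, take $A=A'=\rho^{-\ell}=\rho^{-\kappa}$, and read $g$ below as $[\,\cdot\,]_+$, which also satisfies (6). As $\Lambda\ge\log2$, the sample size required by Lemma IV.2 is at most $\mathrm e^{C\Lambda}Q$ in both cases.

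Adding the bias, with probability at least $1-\zeta$ the sample average is within $\alpha\epsilon/4$ of $\mathbb Eg(C_p(h,u)-t)$ for all $p,h,t$. The left side of (6) then gives $\widehat F^N_{p,\beta}\ge\mathrm{CVaR}_\beta[C_p]-\epsilon/4$.

For the other direction, let $t^*\in[0,1]$ minimize (1) and evaluate at $t=t^*+3\epsilon/16$. The right side of (6) gives
$$\widehat F^N_{p,\beta}\le\mathrm{CVaR}_\beta[C_p]+\frac{3\epsilon}{16}+\frac\epsilon{16}+\frac\epsilon4.\qquad∎$$

**Theorem IV.6** *(Sample guarantee):* There is a universal constant $C$ such that the following holds under Assumption III.1. The set $\mathrm{SOL}(\widehat F^N,\mathcal H)$ is nonempty. If $N\ge\mathrm e^{C\Lambda}Q$, then with probability at least $1-\zeta$ all of its elements are $\epsilon$-CWE.

*Proof.* A solution exists because $\widehat F^N$ is continuous. At a solution $h$, every used path minimizes $\widehat F^N_p(h)$ within its OD pair. Proposition IV.5 then gives $F_p(h)\le F_q(h)+\epsilon$ for every alternative $q$. ∎

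**Remark IV.7** *(Risk-neutral agents):* The statistic $\rho^{-1}y(O\cap p)$ is unbiased for $y(p)$, and Lemma IV.2 applies to it with $A=A'=1/\rho$. So $C(\rho\epsilon)^{-2}\log(2/(\rho\epsilon))\,Q$ records suffice when agents minimize expected cost. •

## V. Optimality of the sample guarantee

A *bypass game* has one OD pair and a direct edge whose cost equals its flow $h_0$. All other paths have costs that do not depend on the flow. Let $v(\mathbb P)\in[0,1]$ be the least risk among those other paths. The following lemma holds for every coherent risk measure in place of CVaR.

**Lemma V.1** *(Reduction to testing):* In a bypass game, suppose that $|v(\mathbb P)-v(\mathbb P')|>2\epsilon$. If an $(\epsilon,1/3)$-accurate estimator exists, then the laws of the data under $\mathbb P$ and $\mathbb P'$ are at total variation distance at least $1/3$. In particular $N\ge1/(3\,\mathrm{TV}_1)$, where $\mathrm{TV}_1$ is the distance for one record.

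*Proof.* Let $h$ be an $\epsilon$-CWE. If $h_0>0$, then $h_0\le v+\epsilon$. If $h_0<1$, then $v\le h_0+\epsilon$. Each inequality is trivial in the excluded case, so $|h_0-v|\le\epsilon$. The estimator therefore distinguishes $\mathbb P$ from $\mathbb P'$ with both error probabilities at most $1/3$. Finally, total variation is subadditive over independent records. ∎

Let $\Gamma_n$ be the bypass game whose only other path is a chain of $n$ edges with costs $u_e/n$, where $u\in\{0,1\}^n$. It has $L=1$ and the unique CWE $h_0=v(\mathbb P)$. By the same proof, lower bounds for $\Gamma_n$ also apply to estimating the CWE within distance $\epsilon$, the criterion used in [1].

We next construct a signed measure with many vanishing moments. It has an isolated atom and little mass to the right of that atom. The empty interval around the atom will produce the factor $\log(1/\alpha)$.

**Lemma V.2** *(Weights with an isolated atom):* There is a universal $B\ge1$ with the following property. Let $s\ge1$ and $k\ge2s$ be integers, and put $R=20s$ and $n=1600k$. There are numbers $\tau_x$, indexed by the integers $|x|\le n/2$, such that:

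1. $\sum_x\tau_xq(x)=0$ for every polynomial $q$ of degree at most $2k$;
2. $\tau_0=1$, and $\tau_x=0$ for $0<|x|<R$;
3. $\sum_{x\ge R}|\tau_x|(1+x/R)\le1/2$;
4. $\sum_x|\tau_x|\,\mathrm e^{2x^2/n}\le\mathrm e^{Bs}$.

*Proof.* Take the weights of $T=\{0\}\cup T_1\cup T_2$, extended by zero, where
$$T_1=\{\pm20j\mid s\le j\le k\},\qquad T_2=\{x\in\mathbb Z\setminus20\mathbb Z\mid-2R<x<-R\}.$$
We have $|T_2|=19s$ and $|T|\ge2k+2$, so properties 1 and 2 hold. For $x\in T\setminus\{0\}$, put $\nu=|x|/R\ge1$. By (3), $|\tau_x|=\Pi_1\Pi_2$, where $\Pi_i$ collects the factors from $T_i$.

For $x=20j\in T_1$, comparison with (4) gives
$$\Pi_1=b_{k,j}\prod_{i=1}^{s-1}\Big(\frac{j^2}{i^2}-1\Big)\le b_{k,j}\Big(\frac{|j|^s}{s!}\Big)^2\le\mathrm e^{-2x^2/n}(\mathrm e\nu)^{2s}.\tag{9}$$

*Nodes $x\ge R$.* Here $\Pi_2\le(1+\nu/2)^{-19s}$. Since $\mathrm e\nu\le(1+\nu/2)^3$, we get $|\tau_x|\mathrm e^{2x^2/n}\le(1+\nu/2)^{-13s}$. Since $1+\nu\le(1+\nu/2)^2$, comparison with an integral gives
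$$\sum_{x\ge R}|\tau_x|\mathrm e^{2x^2/n}(1+\nu)\le\sum_{j\ge s}\Big(1+\frac j{2s}\Big)^{-11s}\le\Big(\frac23\Big)^{11s}\Big(1+\frac{3s}{11s-1}\Big)<\frac12.$$
This proves property 3.

*Nodes $x\le-4R$.* Here $\Pi_2\le(4/\nu)^{19s}$. By (9), $|\tau_x|\mathrm e^{2x^2/n}\le(4\mathrm e)^{2s}(4/\nu)^{17s}$. These terms sum to at most $\mathrm e^{Cs}$.

*Nodes $-4R<x\le-R$.* There are at most $60s$ of them, and for each $2x^2/n\le8s^2/k\le4s$. Let $J=|T_2\setminus\{x\}|\in\{19s-1,19s\}$. The $i$-th smallest distance from $x$ to this set is at least $i/2$. Hence $\Pi_2\le(4R)^J/J!\le\mathrm e^{Cs}$.

If $x\in T_1$, then (9) gives $\Pi_1\le(4\mathrm e)^{2s}$. If $x\in T_2$, then $z=|x|/20$ lies in $(s,2s)$ and is at distance at least $1/20$ from the integers. By (5),
$$\Pi_1\le\frac{\pi z}{|\sin\pi z|}\prod_{i=1}^{s-1}\frac{z^2}{i^2}\le20\pi s\,(2\mathrm e)^{2s}.$$
Adding the three groups proves property 4. ∎

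**Lemma V.3** *(Distributions that are hard to distinguish):* Let $s,k,n$ be as in Lemma V.2, with $s\le\max\{1,\log(1/\alpha)/B\}$. Put $c_*=\mathrm e^{-B}/160$. There are distributions $\mathbb P^+,\mathbb P^-$ for $\Gamma_n$ such that
$$v(\mathbb P^+)-v(\mathbb P^-)\ge c_*s/k,\qquad\mathrm{TV}_1\le\tfrac12\sqrt{n+1}\,\rho^k.$$

*Proof.* Let $\sigma=\alpha\mathrm e^{-B}\tau$. The restriction on $s$ and property 4 give
$$\sum_x|\sigma_x|\mathrm e^{2x^2/n}\le1.\tag{10}$$
The positive and negative parts of $\sigma$ have the same mass, which is at most $1/2$. Complete both to probability distributions $\mu^+,\mu^-$ by adding the same atom at $-R$. Under $\mathbb P^\pm$, draw $X\sim\mu^\pm$ and let $u$ be uniform among the binary vectors with $n/2+X$ ones. The cost of the chain is then $1/2+X/n$.

Under both distributions, $\Pr(X>-R)\le\frac32\alpha\mathrm e^{-B}\le\alpha$ and $\Pr(X\ge-R)\ge1/2\ge\alpha$. So $t=-R$ minimizes (1) for $X$ in both cases. By properties 2 and 3,
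$$v(\mathbb P^+)-v(\mathbb P^-)=\frac1{\alpha n}\sum_x\sigma_x[x+R]_+\ge\frac{\mathrm e^{-B}R}{2n}=\frac{c_*s}k.$$

Next, let $\phi=2^n(\mathbb P^+-\mathbb P^-)$, and expand it as $\phi(u)=\sum_{S\subseteq[n]}\widehat\phi(S)\prod_{e\in S}(2u_e-1)$. The conditional expectation of a product of $j$ distinct coordinates of $u$ given $X$ is a polynomial of degree $j$ in $X$. Property 1 therefore gives $\widehat\phi(S)=0$ for $|S|\le2k$.

The standard entropy bound for binomial coefficients gives $2^{-n}\binom n{n/2+x}\ge\mathrm e^{-4x^2/n}/(n+1)$. By Parseval's identity and (10),
$$\sum_S\widehat\phi(S)^2=\sum_x\frac{\sigma_x^2}{2^{-n}\binom n{n/2+x}}\le n+1.$$
Averaging out the coordinates outside $O$ keeps exactly the terms with $S\subseteq O$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathrm{TV}_1\le\frac12\Big(\sum_S\Pr(S\subseteq O)\,\widehat\phi(S)^2\Big)^{1/2}\le\frac12\sqrt{n+1}\,\rho^k.\tag{11}$$
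This completes the proof. ∎

**Theorem V.4** *(Matching lower bound):* There are universal $c,\epsilon_0>0$ such that the following holds. For all $\ell\ge1$, $\alpha\in(0,1/2]$, $\rho\in(0,1]$ and $\epsilon\le\epsilon_0$, there is $n\le\kappa$ for which every $(\epsilon,1/3)$-accurate estimator for $\Gamma_n$ uses $N\ge c\,\mathrm e^{c\Lambda}$ records.

*Proof.* Put $\epsilon_0=c_*/9$. In $\Gamma_1$, compare $u=0$ with a Bernoulli variable of mean $3\alpha\epsilon$. Their CVaRs differ by $3\epsilon$, and $\mathrm{TV}_1=3\rho\alpha\epsilon$. By Lemma V.1, $\Gamma_1$ requires at least $N_1=1/(9\rho\alpha\epsilon)$ records.

Let $c'=\min\{1/1600,c_*/(6B)\}$ and $k=\lfloor c'\kappa\rfloor$. If $k<2$, then $\kappa<2/c'$ and $N_1\ge c\,\mathrm e^{c\Lambda}$.

Suppose $k\ge2$. Put $s_0=\max\{1,\lfloor\log(1/\alpha)/B\rfloor\}$, which is at least $\log(1/\alpha)/(2B)$. Apply Lemma V.3 with $s=\min\{s_0,\lfloor k/2\rfloor\}$. If $s=s_0$, then $c_*s/k\ge3\epsilon$ by the choice of $c'$. Otherwise $c_*s/k\ge c_*/3\ge3\epsilon$.

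Moreover, $n=1600k\le\kappa\le1/(\alpha\epsilon)$ and $k\ge c'\kappa/2$. By Lemma V.1, $\Gamma_n$ requires at least
$$N_2=\tfrac13\sqrt{\alpha\epsilon}\;\rho^{-c'\kappa/2}$$
records. The harder of the two games requires at least $\sqrt{N_1N_2}\ge c\,\mathrm e^{c\Lambda}$. ∎

One might hope to avoid this bound by coordinating the measurements, for instance by sending probe vehicles along whole routes. Let $\Gamma_{n,K}$ be obtained from $\Gamma_n$ by replacing each chain edge with $K$ parallel copies, each with its own binary uncertainty. A *plan of coverage $\rho$* is a possibly random sequence $O^1,\dots,O^N$, chosen before any data is seen, in which each set contains at most $\rho nK$ of the uncertain edges. For large $K$, each record of such a plan can contain many complete routes.

**Proposition V.5** *(Planned measurements):* With the parameters and the $n$ of Theorem V.4, the bound $N\ge c\,\mathrm e^{c\Lambda}$ holds in $\Gamma_{n,K}$ for every $K\ge1$ and every plan of coverage $\rho$.

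*Proof.* Choose a route $p^*$ through the $n$ stages uniformly at random. Put one of the two distributions from the proof of Theorem V.4 on $p^*$, and set $u_e=1$ on all other uncertain edges. No route through the stages is ever cheaper than $p^*$, so the two values of $v$ are unchanged.

Fix a set $O$ of the plan, and let $\rho_i$ be the fraction of stage $i$ that it contains. The edges of $p^*$ in a set $S$ of stages are all recorded with probability $\prod_{i\in S}\rho_i$. The mean of the $\rho_i$ is at most $\rho$. By Maclaurin's inequality, the average of these products over $|S|=j$ is at most $\rho^j$.

Since $\widehat\phi(S)$ depends only on $|S|$, the bound (11) holds on average over $p^*$. So does the bound $3\rho\alpha\epsilon$ when $n=1$. Sum over the records and average over the plan. For some $p^*$, the distance between the laws of the data is at most $N$ times the one-record bound used in Theorem V.4. Lemma V.1 concludes the proof. ∎

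**Remark V.6** *(How much data may be missing):* Fix $\alpha$ and let $\ell\ge1/\epsilon$. Then $\mathrm e^\Lambda$ is polynomial in $1/\epsilon$ exactly when $1-\rho=O(\epsilon\log(1/\epsilon))$. Any fixed positive fraction of missing entries makes the worst-case sample size exponential in $1/\epsilon$. •

## VI. Other coherent risk measures

We now replace CVaR in Definitions III.2 and III.3 with a law-invariant coherent risk measure $\mathcal R$. Fix $\rho\in(0,1)$ and put $\delta=(1-\rho)/2$. Constants in this section may depend on $\rho$ and $\mathcal R$.

Let $\varphi(\eta)$ be the risk of a Bernoulli variable with mean $\eta$. Consider the tail condition
$$\varphi(\eta)\le C\eta^a\quad\text{for some }a>0\text{ and all }\eta\in(0,1].\tag{12}$$
It holds, for example, for CVaR and for mean-upper-semideviations of every finite order. It is also necessary for polynomial sample complexity with complete data. Indeed, Lemma V.1 shows that accuracy $\varphi(\eta)/3$ in $\Gamma_1$ requires $1/(3\eta)$ complete samples.

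Let $\Gamma'_n$ be the bypass game whose only other path is a chain of $n$ edges with costs $u_e$, where $u\ge0$ and $\sum_eu_e\le1$.

**Lemma VI.1** *(Splitting a delay at random):* Let $Y,Y'$ take values in $[1-\delta,1]$, and suppose that $1/Y$ and $1/Y'$ share their first $n-1$ moments. Define two distributions for $\Gamma'_n$ by drawing the total cost as $Y$ or $Y'$, and then drawing $u$ uniformly among the nonnegative vectors with that sum. Then $\mathrm{TV}_1\le\mathrm e^{-cn}$.

*Proof.* Let $z$ be the sum of the recorded costs on the chain. Given the total $y$, any $j\le n-1$ coordinates have joint density
$$\frac{(n-1)!}{(n-1-j)!}\,y^{-j}(1-z/y)^{n-1-j}\qquad\text{on }\{z<y\}.$$
This is a polynomial of degree at most $n-1$ in $1/y$. A record of the whole chain has $z\ge1-\delta$. The two laws of a record therefore coincide on the event $\{z<1-\delta\}$, and $\mathrm{TV}_1\le\Pr(z\ge1-\delta)$.

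Write $u_e=YE_e/\sum_iE_i$ with independent standard exponential variables $E_i$. Since $Y\le1$, the event $z\ge1-\delta$ implies
$$\sum_e\big(\mathbf 1\{e\in O\}-1+\delta\big)E_e\ge0.$$
The terms are i.i.d., have mean $-\delta$, and have a finite moment generating function near zero. Chernoff's bound finishes the proof. ∎

**Theorem VI.2** *(Sample complexity of coherent risk aversion):* Fix $\rho\in(0,1)$. Let $\mathcal R$ be law-invariant, coherent and different from the mean. The following hold for all sufficiently small $\epsilon$.

1. For some $n=O(\epsilon^{-1/2})$, every $(\epsilon,1/3)$-accurate estimator for $\Gamma_n'$ uses at least $\mathrm e^{c/\sqrt\epsilon}$ records.
2. Suppose (12) holds. Then for some $n=O(1/\epsilon)$, every such estimator for $\Gamma'_n$ uses at least $\mathrm e^{c/\epsilon}$ records. Conversely, $\mathrm e^{C/\epsilon}Q$ records suffice for $(\epsilon,\zeta)$-accuracy in every game satisfying Assumption III.1.
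3. For one choice of $\mathcal R$, independent of $\epsilon$ and $\rho$, already $\mathrm e^{C/\sqrt\epsilon}Q$ records suffice in every such game.

*Proof.* **Lower bounds in parts 1 and 2.** We first show that there is $\lambda\in(0,1]$ with
$$\mathcal R[X]\ge\mathbb EX+\lambda\,\mathbb E[X-\mathbb EX]_+\quad\text{for all bounded }X.\tag{13}$$
Let $V=1+(1-\beta)(\mathbf 1\{X>\mathbb EX\}-\Pr(X>\mathbb EX))$. Then $\mathbb EV=1$ and $0\le V\le2-\beta\le1/\beta$. By (1),
$$\mathrm{CVaR}_\beta[X]\ge\mathbb E[VX]=\mathbb EX+(1-\beta)\mathbb E[X-\mathbb EX]_+.$$
As $\mathcal R$ is not the mean, some $m$ in (2) has $\lambda:=\int(1-\beta)\,dm>0$. This proves (13).

Put $D=320/\lambda$, and let $\tau$ be the weights of
$$T=\{-1,0,1\}\cup\{-Dj^2\mid j\in[d]\}\cup T'.$$
For part 1, take $d=n$ and $T'=\emptyset$. For part 2, take $d=\lceil2/a\rceil$ and $T'=\{\pm Hj\mid j\in[n]\}$, where $H\ge2Dd^2$ is a large constant independent of $n$.

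At a nonzero node outside $T'$, the factors of (3) coming from $T'$ have product in $[1,2]$, by (5). Also $\prod_{i\in[d]\setminus\{j\}}i^2/|i^2-j^2|=2b_{d,j}\le2$. Hence
$$|\tau_1|\ge\frac12\prod_{j\ge1}\Big(1+\frac1{Dj^2}\Big)^{-1}\ge\frac14,\qquad|\tau_{-Dj^2}|\le\frac4{D^2j^4-1}.$$
For $x\in T'$, equations (3) and (4) give
$$|\tau_x|\le(2Dd^2/|x|)^{d+2}.\tag{14}$$
For large $H$, it follows in both cases that $\sum_{|x|>1}|x||\tau_x|\le10/D$.

The weights at $\pm1$ are negative. So the positive and negative parts of $\tau$ have a common mass in $[1,2]$. Normalize them to be the laws of $X$ and $X'$, respectively. Since $|T|\ge n+3$, these variables share their first $n+1$ moments. Their common mean has absolute value at most $10/D$, because $X$ does not take the values $\pm1$. Also $\Pr(X'=1)\ge1/8$. By (13),
$$\mathcal R[X']\ge-\frac{10}D+\frac\lambda8\Big(1-\frac{10}D\Big)\ge\frac\lambda{16}.$$

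We claim that $\mathcal R[[X]_+]\le\lambda/64$. In part 1 this holds because $X\le0$. In part 2, $[X]_+=H\sum_{j\in[n]}\mathbf 1\{X\ge Hj\}$, and (14) gives $\Pr(X\ge Hj)\le C(Hj)^{-(d+1)}$. By subadditivity and (12),
$$\mathcal R[[X]_+]\le CH\sum_{j\ge1}(Hj)^{-a(d+1)}\le C/H.$$
These constants do not depend on $H$ or $n$, so the claim holds for large $H$.

Let $W=\max_{x\in T}|x|$, $\gamma=\delta/(2W)$, $y_0=1-\delta/2$ and $\psi(x)=y_0/(1-\gamma x)$. On $[-W,W]$, the function $\psi$ takes values in $[1-\delta,1]$, its reciprocal is affine, and
$$y_0(1+\gamma x)\le\psi(x)\le y_0(1+2\gamma[x]_+).$$
Lemma VI.1 therefore applies to $Y=\psi(X)$ and $Y'=\psi(X')$. By coherence,
$$\mathcal R[Y']-\mathcal R[Y]\ge y_0\gamma\Big(\frac\lambda{16}-\frac\lambda{32}\Big)\ge\frac{\lambda\delta}{128W}.$$
We have $W=Dn^2$ in part 1 and $W=Hn$ in part 2. Choose the largest $n$ for which the last expression exceeds $2\epsilon$. Lemma V.1 gives $N\ge\mathrm e^{cn}/3$, which proves both lower bounds.

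**Upper bound in part 2.** Every $m\in\mathcal M$ satisfies $m((0,\eta])\le\varphi(\eta)$, since a Bernoulli variable of mean $\eta$ has $\mathrm{CVaR}_\beta=1$ for $\beta\le\eta$.

Let $\epsilon'$ be a small constant multiple of $\epsilon$, and put $I=\lceil a^{-1}\log(1/\epsilon')\rceil$. For each $i\in[I]$, apply Proposition IV.5 with level $\mathrm e^{-i}$, accuracy $i\epsilon'\le1$ and failure probability $\zeta/I$. Each application has $\Lambda=O(1/\epsilon)$, so $\mathrm e^{C/\epsilon}Q$ records suffice for all of them.

Estimate $\mathrm{CVaR}_\beta$ by the $i$-th scheme when $\beta\in(\mathrm e^{-i},\mathrm e^{1-i}]$, and by zero when $\beta\le\mathrm e^{-I}$. Substitute these estimates in (2). The resulting path risks are Lipschitz in $h$. With probability at least $1-\zeta$, their error is uniformly at most
$$\sum_{i=1}^Ii\epsilon'\varphi(\mathrm e^{1-i})+\varphi(\mathrm e^{-I})\le C\epsilon'\le\epsilon/2.$$
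We conclude as in Theorem IV.6.

**Part 3.** The function $G(z)=(\sinh\sqrt z/\sqrt z)^4$ is entire and satisfies $|G(z)|\le\mathrm e^{4\sqrt{|z|}}$. It is nonnegative on $\mathbb R$ and integrable on $(-\infty,0]$. Define $\Phi$ by
$$\Phi(0)=0,\qquad\Phi'(y)=\int_{-\infty}^yG\Big/\int_{-\infty}^0G.$$
Then $\Phi$ is increasing and strictly convex, with $\Phi'(0)=1$ and $\Phi(y)\ge y$. It extends to an entire function with $|\Phi(z)|+|\Phi'(z)|\le C\mathrm e^{5\sqrt{|z|}}$. Following the general form of divergence-based risk measures [17], put
$$\mathcal R[X]=\inf_{t\in\mathbb R,\ s>0}\Big\{t+s+s\,\mathbb E\Phi\Big(\frac{X-t}s\Big)\Big\}.\tag{15}$$
This functional is law-invariant, monotone and translation equivariant, and it lies between $\mathbb EX$ and $\operatorname{ess\,sup}X$. It is positively homogeneous and subadditive because $(y,s)\mapsto s\Phi(y/s)$ is.

To see that it is not the mean, let $X=\pm1$ with equal probability. The objective in (15) is at least $1$ for $s\ge1$. For $s<1$ it is at least $c/2$, because $\Phi(y)-y\ge c|y|$ for $|y|\ge1$ and $\Pr(|X-t|\ge1)\ge1/2$.

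For $X\in[0,1]$, we may restrict (15) to $t\in[0,1]$, since $\Phi'(0)=1$. We may restrict to $s\le1$, since the objective is at least $s$. Restricting further to $s\ge\epsilon/4$ raises the value by at most $\epsilon/4$, since $s\Phi(y/s)$ is nonincreasing in $s$.

For these parameters, let $f(y)=s\Phi((y-t)/s)$. Within complex distance $2$ of $[0,1]$, the functions $f$, $\partial_tf$ and $\partial_sf$ are bounded by $M=\mathrm e^{C/\sqrt\epsilon}$. By Cauchy's estimate, their $j$-th derivatives on $[0,1]$ are at most $j!\,2^{-j}M$.

Take $k=\lceil\log_2(8M/\epsilon)\rceil=O(\epsilon^{-1/2})$. By Lemma IV.1, $\mathcal T^k_Of$ has bias at most $\epsilon/8$ and meets the hypotheses of Lemma IV.2 with $\vartheta=(t,s)$ and $A=A'=2M\rho^{-k}$. Apply that lemma with $\eta=\epsilon/8$, and minimize the sample version of (15) over the restricted parameters. With $\mathrm e^{C/\sqrt\epsilon}Q$ records, this gives continuous estimates of all path risks that are uniformly within $\epsilon/2$ with probability at least $1-\zeta$. We again conclude as in Theorem IV.6. ∎

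## VII. Conclusions

We have determined, up to a universal factor in the exponent and a polynomial size factor, how many incomplete records are needed in the worst case to find an approximate CWE. A corrected sample average approximation is optimal in this sense. With a fixed fraction of missing entries and long paths, risk neutrality is the only law-invariant coherent attitude that admits a polynomial guarantee.

The lower bounds use arbitrary dependence between edges and measurements chosen in advance. It remains open which dependence models restore polynomial guarantees, and what the optimal exponent is when sensors are moved in response to earlier readings.

## References

[1] A. Cherukuri, "Sample average approximation of CVaR-based Wardrop equilibrium in routing under uncertain costs," arXiv:1909.03783, 2019.

[2] A. Cherukuri, "Sample average approximation of conditional value-at-risk based variational inequalities," arXiv:2208.11403, 2022.

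[3] J. Verbree and A. Cherukuri, "Stochastic approximation approaches for CVaR-based variational inequalities," arXiv:2211.07227, 2022.

[4] A. Dhara, B. Das, and K. Natarajan, "Worst-case expected shortfall with univariate and bivariate marginals," arXiv:1701.04167, 2017.

[5] "Same pairwise distributions, different portfolio tail risk: Bounding expected shortfall and valuing complete observations under log-concavity," arXiv:2612.45625.

[6] Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff, "Restriction access," *Innovations in Theoretical Computer Science*, 2012.

[7] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," arXiv:1702.05574, 2017.

[8] R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade, "Maximum likelihood estimation for learning populations of parameters," arXiv:1902.04553, 2019.

[9] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Annals of Statistics*, 1991.

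[10] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, 2011.

[11] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *Journal of the American Statistical Association*, 1952.

[12] R. Špalek, "A dual polynomial for OR," arXiv:0803.4516, 2008.

[13] M. Bun and J. Thaler, "Dual lower bounds for approximate degree and Markov–Bernstein inequalities," *Information and Computation*, 2015.

[14] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson, "Bounded indistinguishability and the complexity of recovering secrets," *CRYPTO*, 2016.

[15] S. Kusuoka, "On law invariant coherent risk measures," *Advances in Mathematical Economics*, 2001.

[16] E. Jouini, W. Schachermayer, and N. Touzi, "Law invariant risk measures have the Fatou property," *Advances in Mathematical Economics*, 2006.

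[17] A. Ahmadi-Javid, "Entropic value-at-risk: A new coherent risk measure," *Journal of Optimization Theory and Applications*, 2012.
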